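# Ranking - convex risk minimization with unbounded scores

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast rates for convex risk minimization in ranking are usually proved for uniformly bounded rules, while common algorithms fit scoring functions of unrestricted size. This paper determines what happens without the bound. Let $\psi$ be any convex, nonincreasing loss with $\psi(0)=1$ and $\psi(\infty)=0$. For procedures that return a scoring function, the distribution-free minimax excess risk against all linear scores in dimension $2\le d<n$ is, up to logarithmic factors,
$$\min_{B\ge 0}\Big\{\frac1B\int_0^B\psi(t)\,dt+\frac dn\,\psi(-B)\Big\}.$$
So no such loss has a rate better than $\sqrt{d/n}$. The rate is attained by the usual convex risk minimizer followed by a monotone transformation, which is fitted by a second convex minimization. For the exponential loss and fixed $d$, the minimax risk is $(2+o(1))/\ln n$. If labels take $K$ values, it is $n^{-1/(2K-2)}$ up to logarithms.

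**Keywords**—convex loss function, scoring function, minimax rate, U-process, boosting, unbounded family

## I. Introduction

In ranking one predicts the order between objects from their features. Clémençon, Lugosi and Vayatis [2] described this task as the minimization of a U-statistic and obtained the rate $1/\sqrt n$ for convex risks. Rejchel [1], [3] improved it to $\ln n/n$ for convex euclidean families and losses with a quadratic modulus of convexity, such as the exponential, logistic and truncated quadratic ones. Oracle inequalities for nonconvex families can be found in [4].

These fast rates require uniformly bounded rules. In [1] this is introduced as a simplification, and the theory is applied to linear rules and boosting. Both families are bounded only after their coefficients are restricted. It is therefore natural to ask which rate is possible for the families themselves.

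In classification and regression the corresponding difficulty is well understood. Linear outputs can be poor, but nonlinear ones, obtained by truncation or aggregation, repair them [8]–[12]. Ranking has an additional structure. RankBoost [5], RankNet [6] and ranking support vector machines [7] return a *score* $s$ and use the rule $s(x)-s(x')$. A truncated difference is no longer a difference of scores, and truncating the score itself destroys the order among its large values.

It is shown here that this obstacle changes the rates. The minimax risk depends on the two tails of the loss, and the modulus of convexity plays no role. The table concerns the excess risk over all linear scores in $\mathbb R^d$, with no assumption on the distribution. Logarithmic factors multiplying powers of $d/n$ are omitted.

| loss | minimax rate for scores | attainable by general rules $f(x,x')$ |
|---|---|---|
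| $\log_2(1+e^{-t})$ | $(d/n)^{1/2}$ | $d/n$ |
| $(1-t)_+^2$ | $(d/n)^{1/3}$ | $d/n$ |
| $e^{-t}$ | $1/\ln(en/d)$ | $(d/n)^{1/2}$ |

The lower bound allows an arbitrary nonlinear score as the output, and it holds already for noiseless labels. The upper bound holds for every family whose level sets form a Vapnik–Chervonenkis class.

The main tool is a replacement for truncation. Every score can be compressed monotonically into $[0,B]$ at a cost of order $B^{-1}\int_0^B\psi$. In the best compression, the correctly ordered pairs crossing each level outweigh the incorrectly ordered ones. This balance takes the place of the usual relation between the variance and the expectation. Monotone transformations of scores are a standard method of calibrating probabilities [13], but this use of them appears to be new. The last column of the table rests on known aggregation methods [16]–[19] and is included to locate the cause of the slow rates.

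Section II fixes the framework. Compression is studied in Section III and the resulting U-process in Section IV. Lower bounds are proved in Section V, and general rules are treated in Section VI. The main theorems and examples are collected in Section VII.

## II. Problem of ranking with scores

Let $Z=(X,Y)$, $Z'=(X',Y')$ and the sample $Z_1,\dots,Z_n$, $n\ge3$, be independent with a common distribution $P$ on $\mathcal X\times\mathbb R$. A ranking rule is an antisymmetric function $f(x,x')$. A score $s:\mathcal X\to\mathbb R$ is identified with the rule $s(x)-s(x')$. The usual measurability conditions are assumed.

Throughout the paper $\psi$ is convex and nonincreasing, $\psi(0)=1$, and $\psi(t)\to0$ as $t\to\infty$. Let $-\phi$ and $-\phi_-$ be its right and left derivatives. Then $\phi$ is nonincreasing, $\phi(0)>0$, $\psi(t)=\int_t^\infty\phi$, and $\phi_-(t)\le\phi(r)$ for $r<t$. Constants $c,C$ depend only on $\psi$, unless a subscript is shown.

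Put $\psi_f(z,z')=\psi[\operatorname{sgn}(y-y')f(x,x')]\,\mathbb I[y\ne y']$ and
$$A(f)=\mathbf E\,\psi_f(Z,Z'),\qquad A_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\psi_f(Z_i,Z_j).$$
Counting ties, as in [1], would add a term independent of $f$ and leave excess risks unchanged.

For a family $\mathcal S$ of scores, always assumed to contain $0$, the minimax excess risk is
$$\mathcal E_n(\mathcal S)=\inf_{\hat s}\ \sup_P\Big[\mathbf EA(\hat s)-\inf_{s\in\mathcal S}A(s)\Big].$$
The procedure $\hat s$ may return any score, inside or outside $\mathcal S$. When the supremum is restricted to $Y\in\{1,\dots,K\}$, the notation is $\mathcal E_n^K(\mathcal S)$. The family of all linear scores $\theta^Tx$ on $\mathbb R^d$ is denoted by $\mathcal L_d$.

**Definition 1:** Let $\mathcal C$ consist of the sets $\{s>t\}$ and $\{s\ge t\}$ with $s\in\mathcal S$ and $t\in[-\infty,\infty]$. The family $\mathcal S$ has *level dimension at most* $V\ge1$ if the Vapnik–Chervonenkis dimension of $\mathcal C$ is at most $V$.

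For $\mathcal L_d$ one can take $V=d+1$. The rates will be expressed by
$$\bar\psi(B)=\frac1B\int_0^B\psi(t)\,dt=\int_0^\infty\phi(r)\min(r/B,1)\,dr,\qquad \bar\psi(0)=1,\tag{1}$$
$$\Phi(\rho)=\min_{B\ge0}\,\{\bar\psi(B)+\rho\,\psi(-B)\}.\tag{2}$$
The function $\bar\psi$ is nonincreasing and $B\bar\psi(B)$ is nondecreasing. Moreover, $\Phi(\rho)\le\Phi(k\rho)\le k\Phi(\rho)$ for $k\ge1$.

Both risks are integrals of $\psi(f)$ over pairs in which the better object comes first. The corresponding measures are
$$\nu(\cdot)=2P\big((X,X')\in\cdot\,,\ Y>Y'\big),\qquad \nu_n=\frac2{n(n-1)}\sum_{Y_i>Y_j}\delta_{(X_i,X_j)}.$$
If $\mu$ is the law of $X$, then
$$\nu(\mathcal X^2)\le1,\qquad \nu\le\kappa\,\mu\otimes\mu\tag{3}$$
with $\kappa=2$. The same holds for $\nu_n$ and the empirical law of $X$, with $\kappa=2n/(n-1)\le 3$.

## III. Compression of a score

This section is deterministic. Here $\nu$ is any measure satisfying (3) for some probability measure $\mu$ and some $\kappa\le3$, and $A(s)=\int\psi(s(x)-s(x'))\,d\nu$.

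**Definition 2:** Given a score $s$, let $a(B)$ be the minimum of $A(g\circ s)$ over nondecreasing $g:\mathbb R\to[0,B]$. A minimizer $u=g\circ s$ is called a *$B$-compression* of $s$ with respect to $\nu$.

The minimum exists by Helly's selection theorem and bounded convergence. For $\nu_n$ it is found by a convex program in $n$ ordered variables.

For $u:\mathcal X\to[0,B]$ write $m=u(x)-u(x')$ and define
$$F(t)=\int\phi_-(m)\,\mathbb I[u(x')<t<u(x)]\,d\nu,\qquad D(t)=\int\phi(m)\,\mathbb I[u(x)<t<u(x')]\,d\nu .$$
These are the weights of the correctly and the incorrectly ordered pairs that cross the level $t$. Both vanish outside $[0,B]$. Lebesgue measure is denoted by $|\cdot|$.

**Lemma 3:** (a) Every compression satisfies $D\le F$ almost everywhere.

(b) Suppose that for every $R>B$ an $R$-compression of $s$ satisfies $\operatorname{ess\,inf}_{[0,R]}F\le h(R)$. Then $a(B)\le A(s)+\int_B^\infty h$.

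*Proof:* Let $u$ be an $R$-compression. For a Borel set $E\subset[0,R]$ and $0<\varepsilon<1$ put
$$u_\varepsilon=u-\varepsilon\,|E\cap[0,u]|.$$
This is a nondecreasing function of $u$ with values in $[0,R-\varepsilon|E|]$. Each margin $m$ moves towards zero by $\varepsilon$ times the measure of the part of $E$ between $u(x)$ and $u(x')$. Since $\psi$ is Lipschitz on $[-R,R]$, dominated convergence and Fubini's theorem give
$$A(u_\varepsilon)=A(u)+\varepsilon\int_E(F-D)\,dt+o(\varepsilon).\tag{4}$$
Minimality of $u$ implies (a).

The function $a$ is nonincreasing. It is convex, because $A$ is convex and convex combinations of nondecreasing functions are nondecreasing. Moreover, $a(R-\varepsilon|E|)\le A(u_\varepsilon)$. Choosing sets $E$ on which $F$ is close to its essential infimum, one sees from (4) that the left derivative of $a$ at $R$ is at least $-h(R)$. Hence $a(B)\le a(\infty)+\int_B^\infty h$.

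It remains to show that $a(\infty)\le A(s)$, and one may assume $A(s)<\infty$. Truncate $s$ to $[-R/2,R/2]$ and add $R/2$. As $R\to\infty$ the losses converge to those of $s$, and they are dominated by $1+\psi(s(x)-s(x'))$. ■

The product structure in (3) forces $F$ to be small at many levels. Let
$$H(B)=\int_0^B\sqrt{\phi(r)}\,dr .$$

**Lemma 4:** For every $u:\mathcal X\to[0,B]$,
$$\int_0^B\sqrt{F}\,dt\le\sqrt\kappa\,H(B),\qquad \operatorname*{ess\,inf}_{[0,B]}F\le\frac{288\,\kappa}{B^2}\int_0^Br\phi(r)\,dr .$$
For $\psi(t)=e^{-t}$ the essential infimum is at most $\kappa/B^2$.

*Proof:* If $u(x')<t<u(x)$, then $\phi_-(m)$ is at most each of the numbers $\phi(u(x)-t)$ and $\phi(t-u(x'))$. So it is at most their geometric mean, and $F\le\kappa R_+R_-$, where
$$R_\pm(t)=\int\sqrt{\phi(|u-t|)}\;\mathbb I[\pm(u-t)>0]\,d\mu .$$
Since $\int_0^BR_\pm\le H(B)$, the first claim follows from the Cauchy–Schwarz inequality.

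For the exponential loss, $e^{-m}$ factorizes exactly, so $\sqrt{\phi(|u-t|)}$ can be replaced by $e^{-|u-t|}$. Then $\int_0^B\sqrt F\le\sqrt\kappa$, which gives the last claim.

By the Hardy–Littlewood maximal inequality, the set of $t$ with $\sup_r\mu(|u-t|\le r)/(2r)>y$ has measure at most $3/y$. Take $y=6/B$. On at least half of $[0,B]$ one then has $\mu(|u-t|\le r)\le12r/B$ for all $r>0$. For such $t$, the variable $\zeta=\max(|u(x)-t|,|u(x')-t|)$ satisfies $\mu\otimes\mu(\zeta\le r)\le(12r/B)^2$. As $\phi$ is nonincreasing,
$$F(t)\le\kappa\int\phi(\zeta)\,d(\mu\otimes\mu)\le\kappa\int_0^{B/12}\phi(r)\,\frac{288\,r}{B^2}\,dr.\qquad\blacksquare$$

**Theorem 5:** For every score $s$ and $B>0$,
$$a(B)\le A(s)+288\,\kappa\,\bar\psi(B).$$
For the exponential loss, $a(B)\le A(s)+\kappa/B$.

*Proof:* Combine Lemmas 3(b) and 4. By Fubini's theorem and (1),
$$\int_B^\infty R^{-2}\int_0^Rr\phi(r)\,dr\,dR=\bar\psi(B).\qquad\blacksquare$$

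The loss of a score $u$ with values in $[0,B]$ can be split into layers:
$$\psi(u(x)-u(x'))=\psi(u(x))+\int_0^Bw_t(x,x')\,dt,\qquad w_t=\phi(u(x)-t)\,\mathbb I[u(x')>t].\tag{5}$$
The next lemma shows that the layers of a compression are light.

**Lemma 6:** If $B\ge1$, $u$ is a $B$-compression and $W(t)=\int w_t\,d\nu$, then
$$\int_0^B\sqrt{W(t)}\,dt\le CH(B).$$

*Proof:* A countable set of levels $t$, connected with the atoms of $u$, may be ignored. Pairs with $u(x)<t$ contribute at most $D(t)$ to $W(t)$.

Divide the remaining pairs according to whether $u(x)-t$ lies in $(0,1]$, which is group $0$, or in $(2^{j-1},2^j]$, which is group $j\ge1$. Only groups with $2^{j-1}<B$ occur. In group $j$ one has $w_t\le\phi_j$, where $\phi_0=\phi(0)$ and $\phi_j=\phi(2^{j-1})$.

A pair from group $j$ with $w_t\ne0$ either has both scores in $(t,t+2^j]$, or crosses the level $t+2^j$ in the wrong order. In the second case $\phi(m)\ge\phi(0)$. Therefore
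$$W(t)\le D(t)+\sum_j\phi_j\Big[\kappa\,\mu(t<u\le t+2^j)^2+\frac{D(t+2^j)}{\phi(0)}\Big].$$
Taking square roots term by term and integrating gives
$$\int_0^B\sqrt W\le\Big(1+\sum_j\sqrt{\phi_j/\phi(0)}\Big)\int_0^B\sqrt D+\sqrt\kappa\sum_j2^j\sqrt{\phi_j}.$$
The first sum is bounded, because $r\phi(r)\le1$. Lemmas 3(a) and 4 give $\int\sqrt D\le\sqrt\kappa H(B)$. Finally, $\sqrt{\phi_0}\le CH(1)$, and $2^j\sqrt{\phi_j}\le4\int_{2^{j-2}}^{2^{j-1}}\sqrt\phi$ for $j\ge1$. ■

## IV. U-process of compressed scores

From now on $\nu$ and $\nu_n$ are the measures from Section II. In this section $\mathcal S$ has level dimension at most $V\le n$.

The relative deviation inequality of Vapnik and Chervonenkis ([14], Theorem 5.1) will be used in the following form. Let $P_N$ be the empirical measure of $N$ iid observations. If a class of events has at most $\mathcal N$ traces on any $2N$ points, then
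$$\mathbf P\Big(\sup_E\big(\sqrt{P(E)}-\sqrt{P_N(E)}\big)^2>y\Big)\le8\,\mathcal Ne^{-Ny/4}.\tag{6}$$

Let $\Delta$ be the supremum of $(\sqrt{\nu(Q)}-\sqrt{\nu_n(Q)})^2$ over all rectangles $Q=(\mathcal X\setminus G)\times G'$ with $G,G'\in\mathcal C$.

**Lemma 7:** Put $\ell=\ln(en/V)$. Then $\mathbf E\Delta\le CV\ell/n$. For each $\tau\ge0$, with probability at least $1-e^{-\tau}$, one has $\Delta\le C(V\ell+\tau)/n$.

*Proof:* Split the sample into $N=\lfloor n/2\rfloor$ disjoint pairs. Consider the event that a pair is not tied and that its features, with the better object first, lie in $Q$. Its probability is $\nu(Q)$. By Sauer's lemma, (6) applies to these events with $\mathcal N=(en/V)^{2V}$. The corresponding supremum $\Delta'$ therefore satisfies $\mathbf Ee^{N\Delta'/8}\le9\mathcal N$.

The number $\nu_n(Q)$ is the average of the frequencies of this event over all permutations of the sample [15]. The function $q\mapsto(\sqrt p-\sqrt q)^2$ is convex. So Jensen's inequality gives $\mathbf Ee^{N\Delta/8}\le9\mathcal N$, and both claims follow. ■

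**Theorem 8:** Let $B\ge1$, and let $u$ be a $B$-compression of a score from $\mathcal S$ with respect to $\nu$ or $\nu_n$. Then
$$|A(u)-A_n(u)|\le CH(B)\sqrt{\phi(-B)\Delta}+B\phi(-B)\Delta .$$

*Proof:* The level sets of $u$ belong to $\mathcal C$. Let $w(x,x')=h(u(x))\,\mathbb I[x'\in G']$, where $G'\in\mathcal C$ and $h$ is nonincreasing with values in $[0,\Lambda]$. Then $w=\int_0^\Lambda\mathbb I_{Q_r}\,dr$ for rectangles $Q_r$ of the above form. The triangle inequality in $\mathbb L^2(dr)$ yields
$$\Big|\Big(\int w\,d\nu\Big)^{1/2}-\Big(\int w\,d\nu_n\Big)^{1/2}\Big|\le\sqrt{\Lambda\Delta}.\tag{7}$$

Apply (7) to each term of (5). The term $\psi(u(x))$ lies in $[0,1]$, so its two integrals differ by at most $2\sqrt\Delta$. For $w_t$ one can take $\Lambda=\phi(-B)$. Its two integrals differ by at most $2\sqrt{\Lambda\Delta W(t)}+\Lambda\Delta$, where $W$ is computed for the measure that defines the compression. Integrate over $t$, and use Lemma 6 and $H(B)\sqrt\Lambda\ge c$. ■

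### A. Labels with finitely many values

For the exponential loss the estimates improve when there are few labels. Call $s_n\in\mathcal S$ a *convex risk minimizer* if $A_n(s_n)\le\inf_{\mathcal S}A_n+1/n$. Since $A_n$ is unbiased,
$$\mathbf EA_n(s_n)\le\inf_{\mathcal S}A+1/n.\tag{8}$$

**Theorem 9:** Let $\psi(t)=e^{-t}$, $K\ge2$ and $\rho=V\ln n/n\le1$. Then
$$\mathcal E_n^K(\mathcal S)\le C_K\,\rho^{1/(2K-2)}\ln n .$$

*Proof:* Put $\lambda=\rho^{1/(2K-2)}$ and $\gamma=\ln(2K/\lambda)$. Let $p_k=P(Y=k,X\in\cdot)$, and let $\hat p_k$ be its empirical version. For a score $u$ write $\alpha_k=\int e^{-u}dp_k$ and $\beta_l=\int e^udp_l$, with hats for the empirical versions. Then
$$A(u)=2\sum_{k>l}\alpha_k\beta_l,\qquad \hat A(u):=\frac{n-1}nA_n(u)=2\sum_{k>l}\hat\alpha_k\hat\beta_l .$$
Section III will be applied to $\hat A$ and a convex risk minimizer $s_n$.

*Cost of compression.* Every compression $u$ satisfies $\hat A(u)\le\hat A(0)\le1$. Let $\mathbf b$ be the set of points $b_l=\ln\hat\beta_l$ with $l<K$ and $\hat\beta_l>0$. Then $\sum_{k>l}\hat\alpha_k\le e^{-b_l}$, so
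$$\int_{u<t}e^{u-t}d\hat p_l\le\min(1,e^{b_l-t}),\qquad\sum_{k>l}\int_{u>t}e^{t-u}d\hat p_k\le\min(1,e^{t-b_l}).$$
Multiplying these bounds and summing over $l$ gives
$$F(t)\le2K\,e^{-\operatorname{dist}(t,\mathbf b)}.\tag{9}$$
The set $\mathbf b$ has at most $K-1$ points. Thus Lemma 3(b) applies with $h(R)=2Ke^{-R/(2K-2)}$.

The procedure chooses $B\ge0$ minimizing $a(B)+\lambda B$ and returns a $B$-compression $u$ of $s_n$. Comparison with the range $(2K-2)\gamma$ shows that
$$\hat A(u)\le A_n(s_n)+C_K\lambda\gamma.\tag{10}$$

*Size of the score.* By (4), $F\ge D+\lambda$ almost everywhere on $[0,B]$. By (9), almost every point of $[0,B]$ is then within $\gamma$ of $\mathbf b$. Since $b_l\le B$, and only half of the neighbourhood of $b_l$ lies below $b_l$,
$$B\le(2K-2)\gamma,\qquad b_l\le(2K-3)\gamma.\tag{11}$$

*Deviation.* Let $\Delta_1$ be the supremum of $(\sqrt{p_k(G)}-\sqrt{\hat p_k(G)})^2$ over all $k$, all $G\in\mathcal C$ and their complements. By (6), $\mathbf E\Delta_1^2\le C_K\rho^2$. Fix $k>l$ with $\hat\beta_l>0$. Since $e^{-u}=\int_0^\infty e^{-t}\,\mathbb I[u\le t]\,dt$,
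$$(\alpha_k-\hat\alpha_k)_+\hat\beta_l\le e^{b_l}\Delta_1+2\sqrt{\Delta_1}\int_0^\infty e^{b_l-t}\sqrt{\hat p_k(u\le t)}\,dt .$$

Write $L=b_l-t$. The part of the integral with $L<2(2K-3)$ is at most $C_K$. For the other $t$, put $r=L/(2K-3)-1\ge1$. The $r$-neighbourhood of $\mathbf b$ covers at most a length $(2K-3)r<L$ of the interval $(t,b_l)$. So there is a level $t'$ in this interval with $\operatorname{dist}(t',\mathbf b)\ge r$ and $D(t')\le F(t')$. As $\int_{u>t'}e^ud\hat p_l\ge e^{b_l}-e^{t'}\ge e^{b_l}/2$, it follows that
$$e^L\,\hat p_k(u\le t)\le D(t')\le C_Ke^{-L/(2K-3)}.$$
By (11), the integrand is at most $C_Ke^{L(K-2)/(2K-3)}\le C_K\lambda^{2-K}$, on an interval of length at most $C_K\gamma$. Hence
$$(\alpha_k-\hat\alpha_k)_+\hat\beta_l\le C_K\big[\lambda^{3-2K}\Delta_1+\gamma\lambda^{2-K}\sqrt{\Delta_1}\big].$$
This also holds when $\hat\beta_l=0$.

Now replace $u$ by $B-u$ and reverse the labels. The same bound follows for $\hat\alpha_k(\beta_l-\hat\beta_l)_+$, and (11) gives $e^B\hat\alpha_k\le C_K\lambda^{3-2K}$.

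As in (7), $\alpha_k\le2\hat\alpha_k+2\Delta_1$ and $\beta_l\le2\hat\beta_l+2e^B\Delta_1$. Therefore
$$\alpha_k\beta_l-\hat\alpha_k\hat\beta_l\le2(\alpha_k-\hat\alpha_k)_+\hat\beta_l+\hat\alpha_k(\beta_l-\hat\beta_l)_++2e^B\Delta_1(\hat\alpha_k+2\Delta_1).$$
Since $\rho=\lambda^{2K-2}$, the right side has expectation at most $C_K\lambda\gamma$. Sum over $k>l$ and use (8) and (10). ■

## V. Lower bounds

A score that is spread over a short interval cannot separate many objects. A score that is spread over a long interval pays heavily for objects of a type not yet seen.

**Theorem 10:** For $2\le d<n$,
$$\mathcal E_n(\mathcal L_d)\ge\Phi(d/n)/192 .$$
This holds even if $P$ is restricted to distributions with $X\in[0,1]^d$, $Y=\theta^TX$ and no ties.

*Proof:* Let $X=Ue_J$, where $e_j$ are the unit vectors, $U$ is uniform on $[1/2,1]$, and $J$ is independent of $U$. Each of the values $J=2,\dots,d$ has probability $1/(2n)$, and $J=1$ otherwise. Let $Y=\theta^TX$, where $\theta=(1,\pm3,\dots,\pm3)$ has independent uniform signs. Large multiples of $\theta$ show that $\inf_{\mathcal L_d}A=0$.

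Condition on the sample and on the output $\hat s$. Let $J_0$ be the set of indices $j\ge2$ absent from the sample. Their signs remain uniform. Put $\xi=\hat s(Ue_1)$, let $\xi'$ be an independent copy, and fix $B>0$.

Suppose first that $\xi$ falls into some interval of length $2B$ with probability at least $1/2$. For $r\le B$, split this interval into at most $3B/r$ pieces of length at most $r$. By the Cauchy–Schwarz inequality, $\mathbf P(|\xi-\xi'|\le r)\ge\min(r/B,1)/12$ for all $r>0$. By (1), pairs with $J=J'=1$ contribute to the risk at least
$$\tfrac14\,\mathbf E\psi(|\xi-\xi'|)=\tfrac14\int_0^\infty\phi(r)\,\mathbf P(|\xi-\xi'|\le r)\,dr\ge\bar\psi(B)/48 .$$

Otherwise $\mathbf P(|\xi-v|>B)>1/2$ for every $v$. Take $j\in J_0$. Pairs of types $1$ and $j$ have probability at least $1/(2n)$, and their order is decided by the sign of $\theta_j$. Averaged over this sign, they contribute at least $\psi(-B)/(8n)$.

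The expected size of $J_0$ is at least $(d-1)/2$. So the risk, averaged over $\theta$ and the sample, is at least $\frac1{96}\min\{\bar\psi(B),\frac dn\psi(-B)\}$. Choose $B$ at which the two terms are equal. ■

The remaining bounds use one rare kind of outlier. Let $P_1=(1-1/n)P_0+P'/n$. Every nonnegative statistic $\eta$ satisfies
$$\mathbf E_0\eta\le(1-1/n)^{-n}\,\mathbf E_1\eta\le4\,\mathbf E_1\eta.\tag{12}$$
The risks under $P_0$ and $P_1$ are denoted by $A^0$ and $A^1$.

**Theorem 11:** (a) Every procedure that returns a linear score has worst-case expected excess risk over $\mathcal L_d$ at least $1$, for every $n$.

(b) Let $\psi(t)=e^{-t}$. Suppose that $\inf_{\mathcal S_n}A=o(1/\ln n)$ along some sequence of distributions with continuous $Y$. Then $\mathcal E_n(\mathcal S_n)\ge(2-o(1))/\ln n$.

(c) For $\psi(t)=e^{-t}$ and $K\ge2$, $\ \mathcal E_n^K(\mathcal L_d)\ge c_K\,n^{-1/(2K-2)}$.

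*Proof:* In (a) and (b) it suffices to consider procedures with worst-case excess risk at most $1$. Since $A^1(0)\le1$, (12) gives $\mathbf E_0A^1(\hat s)\le8$.

(a) Under $P_0$ let $Y$ be uniform on $(0,1)$ and $X=\delta Ye_1$, where $\delta\le1/2$. Let $P'$ be concentrated at $(e_1,0)$. For a linear score put $v=\phi(0)\max(\theta_1,0)$. Then $A^1\ge v/(2n)$ and $A^0\ge1-\delta v$. So $\mathbf E_0A^0(\hat s)\ge1-16n\delta$, while $\inf_{\mathcal L_d}A^0=0$. Let $\delta\to0$.

(b) Let $P_0$ be the given distribution, with labels transformed increasingly to be positive. Under $P'$ let $X$ have the same law $\mu$, and let $Y=0$. Then
$$A^1(s)\ge\frac1n\int e^sd\mu\int e^{-s}d\mu .$$
With $P_0$-probability $1-o(1)$, the product of the two integrals for $\hat s$ is at most $n\ln n$. By Markov's inequality, the law $\sigma$ of $\hat s(X)$ then gives mass at least $1-2/\ln n$ to an interval $I$ of length $R=\ln n+3\ln\ln n$.

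The kernel $e^{-|v-v'|}$ is positive definite. Take half of Lebesgue measure on $I$ and add masses $1/2$ at both ends. This classical equilibrium measure has potential $1$ on $I$ and total mass $1+R/2$. The Cauchy–Schwarz inequality for the kernel gives
$$A^0(\hat s)\ge\iint e^{-|v-v'|}\,d\sigma\,d\sigma\ge\frac{\sigma(I)^2}{1+R/2}=\frac{2-o(1)}{\ln n}.$$

(c) Under $P_0$ let $X$ be uniform on the points $2,3,\dots,2K$ of the first axis. For even $X$ let $Y=X/2$. For odd $X$ let $Y=(X\pm1)/2$ with equal probabilities. Then $X>X'$ implies $Y\ge Y'$, so $\inf_{\mathcal L_d}A^0=A_*:=P_0(X=X',Y\ne Y')$. Let $P'$ be concentrated at $(2K,1)$.

Put $\Gamma=s(2K)-s(3)$. One of the $2K-3$ increments of $s$ between these points is at most $\Gamma/(2K-3)$. Also, the outlier is worse than the object $(3,2)$. Hence
$$A^0(s)\ge A_*+c_Ke^{-\Gamma/(2K-3)},\qquad A^1(s)\ge(1-1/n)^2A_*+c_Ke^\Gamma/n .$$
Let $\varepsilon=n^{-1/(2K-2)}$. The linear score with slope $\ln(1/\varepsilon)$ has $A^1\le(1-1/n)^2A_*+3\varepsilon$. If the expected excess risk under $P_1$ is at most $\varepsilon$, then (12) gives $\mathbf E_0e^\Gamma\le C_K\varepsilon^{3-2K}$. By Jensen's inequality, the expected excess risk under $P_0$ is then at least $c_K\varepsilon$. ■

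## VI. Rules that are not differences of scores

The rates improve when margins need not be additive, even if the predicted order still comes from a linear score. The proof uses a midpoint version [18] of the star algorithm [16], [19] and offset symmetrization [17]. Only the observation about the order is specific to ranking.

**Theorem 12:** Let $d\ln n<n$. For each of the three losses below there is a procedure returning a rule $\hat f$ and a vector $\hat\theta$, such that $\hat f(x,x')>0$ implies $\hat\theta^Tx>\hat\theta^Tx'$, and for every $P$
$$\mathbf EA(\hat f)-\inf_{\mathcal L_d}A\le\begin{cases}Cd\ln n/n&\text{if }\psi(t)=(1-t)_+^2,\\ Cd\ln^2n/n&\text{if }\psi(t)=\log_2(1+e^{-t}),\\ C\sqrt{d\ln n/n}&\text{if }\psi(t)=e^{-t}.\end{cases}$$

*Proof:* Take respectively $B=1$, $B=\lceil\ln n\rceil$ and $B=\lceil\frac12\ln(n/(d\ln n))\rceil$, and put $M=\psi(-B)$. Let $q$ truncate a number to $[-B,B]$ and round it towards zero to a multiple of $1/n$. Let $\mathcal F$ consist of the rules $q(\theta^T(x-x'))$. Applying $q$ increases a loss by at most $\psi(B)+\phi(0)/n$. Counting faces of a hyperplane arrangement shows that $\mathcal F$ has at most $n^{Cd}$ restrictions to $N=\lfloor n/2\rfloor$ pairs.

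For $v,v'\in[-B,B]$ put $v\oplus v'=(v+v')/2$, except for the logistic loss. There $2^{-\psi(v\oplus v')}$ is defined as the average of $2^{-\psi(v)}$ and $2^{-\psi(v')}$. The operation is odd, and its value lies between $v$ and $v'$ and has the sign of $v+v'$. With $y=\psi(v)$ and $y'=\psi(v')$,
$$\frac{y+y'}2-\psi(v\oplus v')\ge\frac{(y-y')^2}{16M}.\tag{13}$$
Indeed, the left side equals respectively $\frac14(\sqrt y-\sqrt{y'})^2$, $\log_2\cosh(\frac{\ln2}2(y-y'))$ and $\frac12(\sqrt y-\sqrt{y'})^2$, and $\ln\cosh z\ge z^2/(2+2|z|)$.

Let $P_N$ be the empirical measure of $N$ disjoint pairs, and let $P$ denote expectation over a pair. Choose $f_1\in\mathcal F$ minimizing $P_N\psi_f$. Then choose $f_2\in\mathcal F$ minimizing $P_N\psi_f-P_N(\psi_f-\psi_{f_1})^2/(16M)$. Return $\hat f=f_1\oplus f_2$ and the sum $\hat\theta$ of the two parameter vectors. The claim about the order holds because $q$ is odd and nondecreasing.

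Fix $f\in\mathcal F$ and put $g=\psi_{\hat f}-\psi_f$. By (13) and the choice of $f_1,f_2$,
$$P_Ng\le-\frac{P_N(\psi_f-\psi_{f_1})^2+P_N(\psi_{f_2}-\psi_{f_1})^2}{32M}\le-\frac{P_Ng^2}{64M}.$$

For a class with at most $\mathcal N$ restrictions to $N$ points and any $\lambda>0$, symmetrization and $\cosh z\le e^{z^2/2}$ give
$$\mathbf E\sup_g\Big[Pg-P_Ng-\frac\lambda2(Pg^2+P_Ng^2)\Big]\le\frac{2\ln\mathcal N}{\lambda N}.$$
All possible functions $g$ satisfy $|g|\le M$, and they form a class with $\ln\mathcal N\le Cd\ln n$. Applied to $g^2/M$ with $\lambda=1/M$, the inequality gives $\mathbf E\sup(Pg^2-3P_Ng^2)\le4M^2\ln\mathcal N/N$. Applied next to $g$ with $\lambda=1/(128M)$, it gives
$$\mathbf E\sup_g\Big[Pg-P_Ng-\frac{P_Ng^2}{64M}\Big]\le\frac{CMd\ln n}n.$$
So the expected excess risk is at most $\psi(B)+CMd\ln n/n$. ■

## VII. Conclusions: final results and examples

The first theorem replaces the bounds for the risk and the excess risk in [1], Theorems 11 and 12. It needs no boundedness, no convexity of the family and no modulus of convexity.

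**Theorem 13:** Let $\mathcal S$ have level dimension at most $V\le n$, and let $\tau\ge0$. Put $\ell=\ln(en/V)$ and
$$\rho=\ell\cdot\frac{V\ell+\tau}n .$$
If $\int_0^\infty\sqrt\phi<\infty$, the first factor $\ell$ may be omitted. Let $B^*$ attain the minimum in (2), put $B=\max(1,B^*/2)$, and let $\tilde s$ be a $B$-compression of $s$ with respect to $\nu_n$. The following hold for every distribution $P$.

(a) With probability at least $1-e^{-\tau}$,
$$\forall s\in\mathcal S\qquad A(\tilde s)\le A_n(s)+C\Phi(\rho).$$

(b) Every convex risk minimizer $s_n$ satisfies
$$\mathbf EA(\tilde s_n)\le\inf_{\mathcal S}A+C\Phi(\rho).$$

(c) If instead $s_n$ minimizes $A_n(\tilde s)$ over $\mathcal S$, then $A(\tilde s_n)\le\inf_{\mathcal S}A+C\Phi(\rho)$ with probability at least $1-e^{-\tau}$.

*Proof:* By the Cauchy–Schwarz inequality and (1),
$$H(B)^2\le\ln(1+B)\int_0^B(1+r)\phi(r)\,dr\le CB\bar\psi(B)\ln(1+B).$$
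If $H$ is bounded, the logarithm is unnecessary, because $B\bar\psi(B)\ge\bar\psi(1)$. In general $\rho\,\phi(0)B^*\le\Phi(\rho)-\rho\le1$, so $\ln(1+B)\le C\ell$. Moreover,
$$\bar\psi(B)\le2\bar\psi(B^*),\qquad B\phi(-B)\le\psi(-2B)\le C\psi(-B^*).$$
Consequently the error terms in Theorems 5 and 8 are both at most
$$\varepsilon=C\,[\bar\psi(B^*)+\ell\,\psi(-B^*)\Delta],$$
without the factor $\ell$ when $H$ is bounded. By Lemma 7, $\varepsilon\le C\Phi(\rho)$ in expectation and with probability at least $1-e^{-\tau}$.

For every $s$ one has $A(\tilde s)\le A_n(\tilde s)+\varepsilon\le A_n(s)+2\varepsilon$. This proves (a) and, by (8), also (b).

In (c) the minimum exists, because $A_n(\tilde s)$ depends only on how $s$ orders the sample. If $u$ is a $B$-compression of any $s\in\mathcal S$ with respect to $\nu$, then
$$A(\tilde s_n)\le A_n(\tilde s_n)+\varepsilon\le A_n(u)+\varepsilon\le A(u)+2\varepsilon\le A(s)+3\varepsilon.\qquad\blacksquare$$

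**Theorem 14:** Let $\psi$ be convex and nonincreasing, with $\psi(0)=1$ and $\psi(\infty)=0$. For $2\le d<n$,
$$\frac1{192}\,\Phi\Big(\frac dn\Big)\ \le\ \mathcal E_n(\mathcal L_d)\ \le\ C\,\Phi\Big(\frac dn\ln^2\frac{en}d\Big).$$
If $\int_0^\infty\sqrt\phi<\infty$, the square on the logarithm may be omitted. The upper bound is attained by the compressed convex risk minimizer.

*Proof:* Apply Theorem 10, and Theorem 13(b) with $V=d+1$ and $\tau=0$. ■

**Theorem 15:** Let $\psi(t)=e^{-t}$. If the families $\mathcal S_n$ satisfy the assumption of Theorem 11(b) and have level dimension at most $V_n=n^{o(1)}$, then
$$\mathcal E_n(\mathcal S_n)=\frac{2+o(1)}{\ln n}.$$
This applies to $\mathcal L_d$ for every fixed $d\ge1$. For fixed $d\ge1$ and $K\ge2$,
$$\mathcal E_n^K(\mathcal L_d)=n^{-1/(2K-2)}(\ln n)^{O(1)}.$$

*Proof:* Compress a convex risk minimizer with $B=\ln(n/V_n)-4\ln\ln n$. By Theorem 5 this costs at most $2n/((n-1)B)=(2+o(1))/\ln n$. By Lemma 7, the bound in Theorem 8 has expectation $O((\ln n)^{-3/2})$. Together with (8) and Theorem 11(b), this proves the first claim. The last claim follows from Theorems 9 and 11(c). ■

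**Remark 16:** Every loss considered here satisfies $\psi(t)\ge(1-\phi(0)t)_+$. Rescaling the argument of $\psi$ does not change $\Phi$. So the hinge loss has the smallest $\Phi$, and $\Phi(\rho)\ge\sqrt{2\rho}$ for $\rho\le1/2$. In particular, no modulus of convexity can give a rate better than $\sqrt{d/n}$ in Theorem 14.

**Remark 17:** The logarithmic gap in Theorem 14 remains open in general. The lower bounds concern the convex risk and make no claim about the $0$–$1$ risk.

**Example 18:** For linear ranking, (2) gives $\Phi(\rho)\asymp\sqrt\rho$ for the hinge and logistic losses, and $\Phi(\rho)\asymp\rho^{1/(p+1)}$ for $(1-t)_+^p$ with $p\ge1$. For the exponential loss $\Phi(\rho)\asymp1/\ln(e/\rho)$, so $\mathcal E_n(\mathcal L_d)\asymp1/\ln(en/d)$ with no gap. With five grades of relevance and fixed $d$, its rate is $n^{-1/8}$ up to logarithms. By Theorem 11(a), no regularization of the coefficients can take the place of compression.

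**Example 19:** After $T$ rounds, RankBoost returns a score $\sum_{j\le T}w_jr_j(x)$ with unnormalized weights. If the $r_j$ are binary functions from a class of Vapnik–Chervonenkis dimension $V_0\ge1$, these scores have level dimension at most $V=CTV_0\ln(2T)$ [20]. For $V\le n$, Theorem 13(a) applies to the actual output $s$ of the algorithm. With probability at least $1-e^{-V}$,
$$A(\tilde s)\le A_n(s)+\frac C{\ln(en/V)}.$$
For threshold functions on the line and $X=Y$ uniform on $[0,1]$, the infimum of the risk over $T$-term scores is at most $1/(T+1)$. Hence, if $T/\ln n\to\infty$ and $T=n^{o(1)}$, the minimax excess risk over this family is $(2+o(1))/\ln n$.
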